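\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cX}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\rint}{\operatorname{int}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{An elementary proof of the convergence rates\\ of the $H$-property for step-graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a step-graphon with connected skeleton graph, Gao, Hu, and Chen bounded the rate at which the probability that an $n$-node sample has a cycle cover approaches its limit. The error is exponentially small or $O(n^{-1/2})$, according to the position of the concentration vector relative to the edge cone. We give a short proof of their theorem in full. A random orientation, one union bound, and Hall's marriage theorem take the place of the Blow-up Lemma, and Stirling's formula takes the place of the multivariate Berry--Esseen theorem.
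\end{abstract}

\section{Introduction and Main Result}

This paper concerns the probability $P_n(W)$ that a graph on $n$ nodes, sampled from a step-graphon $W$, can be covered by disjoint cycles. The question comes from structural system theory, where such covers govern whether a network can sustain stability and ensemble controllability. Belabbas, Chen, and Ba\c{s}ar~\cite{BCB} and Belabbas and Chen~\cite{BC} proved that $P_n(W)$ tends to $0$ or $1$ outside a boundary case, and Gao and Chen~\cite{GC} found the limit in that case. Gao, Hu, and Chen~\cite{GHC} then bounded the rate of convergence in every case. Their result is Theorem~\ref{thm:main} below.

The proof in~\cite{GHC} first obtains a cycle cover of a complete blow-up of the skeleton graph from a result of Jiang and Chen~\cite{JC}. It transfers this cover to the sample by a super-regularity estimate and the Blow-up Lemma~\cite{KSS}, with a separate reduction for self-loops. The root-$n$ bounds also rest on the Berry--Esseen theorem for convex sets~\cite{Bentkus} and on the limit theorem of~\cite{GC}.

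Our contribution is a proof that uses none of these ingredients. It has three steps:
\begin{enumerate}
\item Orient the edges at random. By a union bound, it is exponentially unlikely that a subset of one community reaches a smaller \emph{fraction} of an adjacent community than it occupies in its own.
\item Average these inequalities, with the weights that place the vector of community sizes in the edge cone. The result is Hall's condition.
\item What remains is the probability that a multinomial vector lies in a fixed cone. Estimate it by Hoeffding's inequality or by Stirling's formula.
\end{enumerate}

The closest earlier argument that we know is due to Belabbas~\cite{Belabbas}. He applies Hall's theorem to directed step-graphons, with cycles of length one and two allowed, and obtains counterparts of items~1 and~3 of Theorem~\ref{thm:main}. His matching argument needs the Hall inequalities to hold with a uniform margin, which excludes the boundary regime of item~4. Working with fractions removes the need for a margin.

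The individual devices below are known. The property in step~1 is the \emph{normalized matching property}, studied for random bipartite graphs by Balachandran and Kush~\cite{BK}. Union bounds over violations of Hall's condition go back to Erd\H{o}s and R\'enyi~\cite{ER}. Obtaining a $2$-factor from an orientation and a matching is the usual proof of Petersen's $2$-factor theorem~\cite[Section~2.1]{Diestel}. The Stirling computation is a one-sided form of the multinomial local limit theorem; see Ouimet~\cite{Ouimet} for sharper forms and their history. The plan of comparing $P_n(W)$ with a multinomial probability is that of~\cite{GC,GHC}.

\vspace{.1cm}

\noindent\textit{Notation.} The vectors $e_1,\dots,e_q$ are the standard basis of $\R^q$, $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $\rint$ is the relative interior. Constants, including those implicit in $O(\cdot)$, depend only on $W$ and its partition. A sequence is \emph{exponentially small} if it is $O(e^{-\lambda n})$ for some $\lambda>0$. Since constants may be enlarged, it suffices to prove each bound for large $n$.

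\subsection{The model and its key objects}

\begin{definition}[Step-graphon]
A symmetric function $W:[0,1]^2\to[0,1]$ is a {\bf step-graphon} with partition $0=\sigma_0<\dots<\sigma_q=1$ if it takes a constant value $p_{ij}$ on each block $[\sigma_{i-1},\sigma_i)\times[\sigma_{j-1},\sigma_j)$.
\end{definition}

To sample $G_n\sim W$ on a set $V$ of $n$ nodes, give the nodes independent uniform coordinates $r_v\in[0,1)$. Then join each pair of distinct nodes $v,w$ independently with probability $W(r_v,r_w)$. A \emph{cycle cover} is a family of node-disjoint cycles, each of length at least $3$, that contains every node. Let $P_n(W)$ be the probability that $G_n$ has a cycle cover. One says that $W$ has the \emph{$H$-property} if $P_n(W)\to1$.

\begin{definition}[Key objects]
The {\bf concentration vector} $x^*\in\R^q$ has entries $x_i^*:=\sigma_i-\sigma_{i-1}>0$. The {\bf skeleton graph} $S$ has nodes $1,\dots,q$, with $i$ adjacent to $j$, written $i\sim j$, when $p_{ij}>0$. Self-loops are allowed and count as odd cycles. The {\bf edge cone} $\cX$ consists of the nonnegative linear combinations of the vectors $\frac12(e_i+e_j)$ with $i\sim j$.
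\end{definition}

The \emph{communities} of $G_n$ are the sets $V_i:=\{v\in V\mid \sigma_{i-1}\le r_v<\sigma_i\}$. The vector $y:=(|V_1|,\dots,|V_q|)$ of their sizes is multinomial with parameters $n$ and $x^*$.

\subsection{Main result}

Following~\cite{GHC}, we consider three conditions:
\begin{description}
\item[$A$:] $S$ contains an odd cycle.
\item[$B$:] $x^*\in\rint\cX$.
\item[$B'$:] $x^*\in\cX$.
\end{description}

\begin{theorem}[Main Theorem of~\cite{GHC}]\label{thm:main}
Let $W$ be a step-graphon whose skeleton graph is connected. There are constants $c,\lambda>0$ for which the following hold for all $n\ge1$:
\begin{enumerate}
\item Under Conditions $A$ and $B$, we have $1-P_n(W)\le c\,e^{-\lambda n}$.
\item If Condition $B'$ fails, then $P_n(W)\le c\,e^{-\lambda n}$.
\item If Condition $B'$ holds and $A$ fails, then $P_n(W)\le c/\sqrt n$.
\item If Conditions $A$ and $B'$ hold and $B$ fails, then $|P_n(W)-p^*|\le c/\sqrt n$ for a constant $p^*\in(0,1)$.
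\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
The proof also recovers the formula of~\cite{GC} for $p^*$; see~\eqref{eq:pstar}. It applies without change if a single edge counts as a cycle of length two, as in~\cite{BCB,BC,GC}. The results we quote are Hall's theorem, Hoeffding's inequality, Stirling's formula, and the Minkowski--Weyl theorem. Each is stated where it is first needed.
\end{remark}

Subsection~\ref{ssec:prelim} prepares the tools. Items~1 and~2 are proved in Subsection~\ref{ssec:exp}, and items~3 and~4 in Subsection~\ref{ssec:root}. Section~\ref{sec:examples} checks the rates on two examples, and Section~\ref{sec:conclusions} concludes.

\section{Proof of the Main Theorem}

\subsection{Preliminaries}\label{ssec:prelim}

\subsubsection{On the edge cone}

By the Minkowski--Weyl theorem, a finitely generated cone is an intersection of finitely many closed linear half-spaces. Thus there are unit vectors $h_1,\dots,h_\ell$ with
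\begin{equation}\label{eq:halfspaces}
\cX=\{x\in\R^q\mid h_k^\top x\ge0\text{ for }k=1,\dots,\ell\}.
\end{equation}

Suppose that $S$ is connected and satisfies Condition $A$. A vector $z$ orthogonal to $\cX$ has $z_i=-z_j$ whenever $i\sim j$, so it vanishes on an odd cycle, and then everywhere. In this case, therefore, $\cX$ spans $\R^q$, and $\rint\cX$ is the ordinary, nonempty interior of $\cX$ in $\R^q$.

\subsubsection{On the use of Hall's theorem and a random orientation}

Let $D_n$ be the digraph obtained by orienting each edge of $G_n$ by an independent fair coin. It has no loops and no two opposite arcs.

\begin{definition}[Heavy pair]
Suppose that no community is empty. A pair $(Q,R)$ with $Q\subseteq V_i$, $R\subseteq V_j$, and $i\sim j$ (possibly $i=j$) is {\bf heavy} if
\[
\frac{|Q|}{y_i}+\frac{|R|}{y_j}>1.
\]
\end{definition}

Let $\mathcal E_n$ be the event that no community is empty and that $D_n$ has an arc from $Q$ to $R$ for every heavy pair $(Q,R)$. The first assertion of the next lemma is due to~\cite{BCB}.

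\begin{lemma}\label{lem:hall}
If $G_n$ has a cycle cover, then $y\in\cX$. On the event $\mathcal E_n$, the converse holds.
\end{lemma}

\begin{proof}
Give each edge of a cycle cover the vector $\frac12(e_i+e_j)$, where $V_i$ and $V_j$ contain its ends. Every node is an end twice, so these vectors sum to $y$. Hence $y\in\cX$.

Conversely, assume $\mathcal E_n$ and $y\in\cX$. Write $y=\sum_{i,j}f_{ij}\,\frac12(e_i+e_j)$, where $f_{ij}\ge0$ and $f_{ij}=0$ unless $i\sim j$. Averaging $f_{ij}$ and $f_{ji}$, we may take $f$ symmetric. Then its row sums and its column sums are both given by $y$.

Let $U\subseteq V$, and let $N(U)$ be the set of heads of the arcs of $D_n$ whose tail is in $U$. Put
\[
a_i:=\frac{|U\cap V_i|}{y_i},\qquad b_j:=\frac{|N(U)\cap V_j|}{y_j}.
\]
No arc goes from $U\cap V_i$ to $V_j\setminus N(U)$. For $i\sim j$ this pair is therefore not heavy, which says that $a_i\le b_j$. Consequently,
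\begin{equation}\label{eq:average}
|U|=\sum_{i,j}f_{ij}\,a_i\le\sum_{i,j}f_{ij}\,b_j=|N(U)|.
\end{equation}
Hall's theorem~\cite[Section~2.1]{Diestel} states that if $|N(U)|\ge|U|$ for all $U\subseteq V$, then there is an injection $\tau:V\to V$ with $\tau(v)\in N(\{v\})$ for every $v$. Such a $\tau$ is a permutation. Its cycles have length at least $3$, because $D_n$ has no loops or opposite arcs. They form a cycle cover of $G_n$.
\end{proof}

\subsubsection{On the multinomial vector}

Hoeffding's inequality~\cite{Hoeffding} gives $\bP(|y_i/n-x_i^*|\ge t)\le2e^{-2nt^2}$ for each $i$ and $t>0$. Hence, for every fixed neighborhood $\mathcal U$ of $x^*$ in $\R^q$,
\begin{equation}\label{eq:hoeffding}
\bP(y/n\notin\mathcal U)\text{ is exponentially small.}
\end{equation}

The rest of this subsection is needed only for item~4. Let $q\ge2$, and let $g$ be a centered Gaussian vector with covariance $\diag(x^*)-x^*x^{*\top}$. It lies in $L_0:=\{u\in\R^q\mid\mathbf 1^\top u=0\}$, which we equip with the measure $du:=du_1\cdots du_{q-1}$. The covariance of $(g_1,\dots,g_{q-1})$ has determinant $x_1^*\cdots x_q^*$ and inverse $\diag(1/x_i^*)_{i<q}+\mathbf 1\mathbf 1^\top/x_q^*$. So the density of $g$ on $L_0$ is
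\[
\varphi(u)=\kappa\exp\Big(-\sum_{i=1}^q\frac{u_i^2}{2x_i^*}\Big),\qquad
\kappa:=\big((2\pi)^{q-1}x_1^*\cdots x_q^*\big)^{-1/2}.
\]
For $u\in L_0$, let $m(u)$ be the integer vector with sum $n$ whose $i$-th entry is $\lfloor nx_i^*+\sqrt n\,u_i\rfloor$ for $i<q$. Then
\begin{equation}\label{eq:rounding}
\|m(u)-nx^*-\sqrt n\,u\|\le q.
\end{equation}

\begin{lemma}\label{lem:stirling}
Uniformly over all sets $E\subseteq\R^q$, we have $\bP(y\in E)=\bP(m(g)\in E)+O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $\epsilon(u):=(1+\|u\|)^3/\sqrt n$. We claim that there is a constant $C\ge1$ such that, for large $n$ and all $u\in L_0$,
\begin{equation}\label{eq:local}
n^{(q-1)/2}\,\bP(y=m(u))\ge\varphi(u)\,\big(1-C\epsilon(u)\big).
\end{equation}
If $\epsilon(u)>1$, the right side is negative, so assume $\epsilon(u)\le1$. Write $m=m(u)$ and $m_i=nx_i^*(1+t_i)$. By~\eqref{eq:rounding},
\[
t_i=\frac{u_i}{x_i^*\sqrt n}+O\Big(\frac1n\Big)=O\Big(\frac{1+\|u\|}{\sqrt n}\Big)=O(n^{-1/3}).
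\]
Apply Stirling's formula, $\log k!=(k+\frac12)\log k-k+\frac12\log2\pi+O(1/k)$, to $\bP(y=m)=n!\prod_i(x_i^*)^{m_i}/m_i!$. Together with $(1+t)\log(1+t)=t+t^2/2+O(|t|^3)$, this gives
\begin{align*}
\log\big(n^{(q-1)/2}\,\bP(y=m)\big)
&=\log\kappa-\sum_i\big(m_i+\tfrac12\big)\log(1+t_i)+O(1/n)\\
&=\log\kappa-\sum_i nx_i^*\big(t_i+\tfrac12t_i^2\big)+O(\epsilon(u))\\
&=\log\varphi(u)+O(\epsilon(u)).
\end{align*}
The last step uses $\sum_inx_i^*t_i=0$ and $nx_i^*t_i^2=u_i^2/x_i^*+O(\epsilon(u))$. Since $e^{-s}\ge1-s$, the claim follows.

Each integer vector with sum $n$ equals $m(u)$ on a cube of volume $n^{-(q-1)/2}$. Integrating~\eqref{eq:local} over $\{u\mid m(u)\in E\}$ therefore yields
\[
\bP(y\in E)\ge\bP(m(g)\in E)-\frac{C\,\mathbb E\big[(1+\|g\|)^3\big]}{\sqrt n}.
\]
The same inequality for the complement of $E$ gives the matching upper bound.
\end{proof}

\subsection{On the exponential bounds}\label{ssec:exp}

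The next proposition removes the random edges from the problem, wherever $x^*$ lies.

\begin{proposition}\label{prop:reduction}
For every step-graphon $W$, the difference $\bP(y\in\cX)-P_n(W)$ is nonnegative and exponentially small.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:hall}, the difference lies between $0$ and $\bP(\neg\mathcal E_n)$. Let $\eta:=\frac12\min_ix_i^*$, and fix $p\in(0,1]$ with $p_{ij}\ge p$ whenever $i\sim j$. By~\eqref{eq:hoeffding}, we may condition on the coordinates and assume that $y_i\ge\eta n$ for all $i$.

In a heavy pair $(Q,R)$, one of the two sets fills more than half of its community. Reversing all arcs preserves the law of $D_n$. At the cost of a factor $2$, we may thus consider only heavy pairs $Q\subseteq V_i$, $R\subseteq V_j$ with $|R|>y_j/2$.

Let $k:=|Q|$. Heaviness gives $k\ge1$ and $|V_j\setminus R|<ky_j/y_i\le k/\eta$. The set $V$ has at most $(n+1)^s$ subsets of size at most $s$. So for each $k$ there are at most $q^2(n+1)^{k+k/\eta}$ choices of $i$, $j$, $Q$, and $R$.

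For each choice, the number of unordered pairs $\{v,w\}$ with $v\in Q$, $w\in R$, and $v\ne w$ is at least $k(|R|-1)/2$, even if $Q$ and $R$ overlap. This is at least $k\eta n/8$ once $n\ge4/\eta$. Each of these pairs independently carries an arc from $Q$ to $R$ with probability at least $p/2$. So none does with probability at most $e^{-pk\eta n/16}$.

The conditional probability of $\neg\mathcal E_n$ is therefore at most
\[
2q^2\sum_{k\ge1}\rho_n^{\,k},\qquad\text{where }\rho_n:=(n+1)^{1+1/\eta}\,e^{-p\eta n/16}.
\]
For large $n$ this is at most $4q^2\rho_n$, which is exponentially small.
\end{proof}

\begin{proof}[Proof of items 1 and 2 of Theorem~\ref{thm:main}]
As $\cX$ is a cone, $y\in\cX$ if and only if $y/n\in\cX$. Under Conditions $A$ and $B$, the set $\cX$ is a neighborhood of $x^*$ in $\R^q$. If Condition $B'$ fails, the complement of the closed set $\cX$ is such a neighborhood. Both items now follow from~\eqref{eq:hoeffding} and Proposition~\ref{prop:reduction}.
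\end{proof}

\subsection{On the root-$n$ bounds}\label{ssec:root}

\begin{proof}[Proof of item 3 of Theorem~\ref{thm:main}]
Since $S$ has no odd cycle, it is bipartite. Let $I$ be one of its sides. Every generator of $\cX$, and hence every vector in $\cX$, has exactly half of its coordinate sum on $I$. This applies to $x^*$ by Condition $B'$, so $\sum_{i\in I}y_i$ is binomial with parameters $n$ and $\frac12$. By Lemma~\ref{lem:hall} and Stirling's formula,
\[
P_n(W)\le\bP\Big(\sum_{i\in I}y_i=\frac n2\Big)\le2^{-n}\binom n{\lfloor n/2\rfloor}=O(n^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of item 4 of Theorem~\ref{thm:main}]
With the vectors $h_k$ of~\eqref{eq:halfspaces}, let $K:=\{k\mid h_k^\top x^*=0\}$. Condition $B'$ gives $h_k^\top x^*>0$ for $k\notin K$. Since $B$ fails, $K$ is nonempty, and in particular $q\ge2$. Define
\begin{equation}\label{eq:pstar}
p^*:=\bP\big(h_k^\top g\ge0\text{ for all }k\in K\big).
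\end{equation}

For $k\in K$, the variable $h_k^\top g$ is a centered Gaussian with variance $h_k^\top\diag(x^*)h_k>0$. Hence $p^*\le\frac12$. By Condition $A$, the cone $\cX$ has an interior point $w$, which we scale so that $\mathbf 1^\top w=1$. Then $w-x^*\in L_0$ satisfies all the inequalities in~\eqref{eq:pstar} strictly. As $\varphi$ is positive on $L_0$, it follows that $p^*>0$.

By Proposition~\ref{prop:reduction} and Lemma~\ref{lem:stirling},
\begin{equation}\label{eq:compare}
P_n(W)=\bP\big(h_k^\top m(g)\ge0\text{ for }k=1,\dots,\ell\big)+O(n^{-1/2}).
\end{equation}
By~\eqref{eq:rounding}, $h_k^\top m(g)$ is within $q$ of $n\,h_k^\top x^*+\sqrt n\,h_k^\top g$. There are two cases.
\begin{itemize}
\item If $k\notin K$, then $h_k^\top m(g)\ge0$ unless $\|g\|>\sqrt n\,h_k^\top x^*-q/\sqrt n$. The exception has probability $O(n^{-1/2})$ by Markov's inequality.
\item If $k\in K$, then $h_k^\top m(g)$ has the sign of $h_k^\top g$ unless $|h_k^\top g|\le q/\sqrt n$. The exception has probability $O(n^{-1/2})$ because $h_k^\top g$ has a bounded density.
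\end{itemize}
Outside these $\ell$ exceptions, the events in~\eqref{eq:pstar} and~\eqref{eq:compare} coincide. Therefore $P_n(W)=p^*+O(n^{-1/2})$.
\end{proof}

\section{Validation on Two Examples}\label{sec:examples}

Simulations of all four items are reported in~\cite{GHC}. We add two exact computations, which are not part of the proof. Let $q=2$, $x^*=(\theta,1-\theta)$, $p_{12}=1$, and $p_{22}=0$. Let $n\ge4$ be even, and put $\beta_n:=2^{-n}\binom n{n/2}$, which is asymptotic to $\sqrt{2/(\pi n)}$.

If $p_{11}=0$, then $G_n$ is complete bipartite and has a cycle cover exactly when $y_1=y_2$. For $\theta=\frac12$, item~3 applies and $P_n(W)=\beta_n$.

If $p_{11}=1$, then $G_n$ is a clique $V_1$ fully joined to an independent set $V_2$, and it has a cycle cover exactly when $y_1\ge y_2$. For $\theta>\frac12$, item~1 applies and $1-P_n(W)\ge(1-\theta)^n$. For $\theta<\frac12$, item~2 applies and $P_n(W)\ge\theta^n$. For $\theta=\frac12$, item~4 applies and $P_n(W)=\frac12+\frac12\beta_n$.

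Thus the type of rate cannot be improved in general in any of the four items.

\section{Conclusions}\label{sec:conclusions}

Outside an event of exponentially small probability, a graph sampled from a step-graphon has a cycle cover exactly when its vector of community sizes lies in the edge cone. The reason is the averaging inequality~\eqref{eq:average}, which accepts real weights, self-loops, and boundary points of the cone alike. For a connected skeleton graph, the four rates of Gao, Hu, and Chen then follow from elementary estimates on the multinomial distribution.

\end{document}
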